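# How many corrections does it take to learn a node selecting tree transducer?

Claude

*Autonomous unpublished manuscript*

**Abstract** In interactive wrapper induction, a user teaches a node selection query by clicking on wrongly annotated nodes. Deterministic node selecting tree transducers (NSTTs) are known to be learnable in this way, but the known bound on the number of clicks is linear in the size $m$ of the user's pages. We ask how many clicks are needed, and whether it matters which error the user picks.

Up to factors polynomial in the size of the target, we give a polynomial time learner that needs $O(\log m)$ interactions if the user reports the first error in reading order, and $O(\sqrt m\log m)$ if she reports any error. If she reports an error within $W$ nodes of the first one, it needs $O(\log m+\sqrt W\log W)$.

We prove that the exponent $1/2$ is optimal in both bounds under the noisy XOR conjecture, even for a one-letter alphabet and arbitrary hypotheses. The obstacle is computational: with unlimited time, $O(\log m)$ interactions suffice for every user.

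**Keywords** Wrapper induction · Grammatical inference · Tree automata · Monadic queries · Mistake bounds

## 1. Corrections in interactive wrapper induction

A Web wrapper selects the informative nodes of a document tree. Carme, Gilleron, Lemay, and Niehren (2007) represent wrappers by NSTTs and learn them in a dialogue with the user. The learner may ask whether its wrapper is right, and otherwise receives an *unannotated* page on which it fails. It may also show an annotated page and be told *one* wrong node, if there is any.

Their Theorem 2 establishes polynomial time learnability by having the user repair each counterexample node by node. For a page listing ten thousand films, this can take ten thousand clicks. Their heuristic system SQUIRREL needs only a handful in experiments, where a simulated user always reports the first error in reading order. They express the hope that a human would choose more relevant corrections.

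Two questions arise. Can every NSTT be learned with few clicks on large pages? Does the choice of the reported error matter? We answer both by giving the user a *window* $W$: she may report any error among the $W$ consecutive nodes that start at the first error. This models a person who scrolls down until the screen shows a problem. Up to factors polynomial in the sizes of the target and the alphabet, our results for polynomial time learners are as follows.

| Reported error | Sufficient | Insufficient under noisy XOR |
|---|---|---|
| first in reading order | $\log m$ | |
| any within window $W$ | $\log m+\sqrt W\log W$ | $W^{1/2-\varepsilon}\operatorname{polylog} m$ |
| any | $\sqrt m\log m$ | $m^{1/2-\varepsilon}$ |

The simulated user is therefore a remarkably helpful one. To our knowledge, no bound sublinear in $m$ was known for any of these users, and no lower bound growing with $m$. The closest work is of four kinds.

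- *Query induction.* Niehren et al. (2013) identify the queries that can be learned from pruned examples. Their guarantees concern characteristic samples rather than the number of corrections.
- *Counterexample analysis.* Rivest and Schapire (1993) process a counterexample with logarithmically many membership queries, and Bisht, Bshouty, and Mazzawi (2006) do so for multiplicity word automata. For multiplicity tree automata, Marušić and Worrell (2015) obtain a bound linear in the number of distinct subtrees. To apply such methods to an NSTT one needs an annotated counterexample, and the annotation is the expensive part.
- *Online prediction.* Kosoy (2026) predicts grammar-compressed sequences with few mistakes. Hazan, Kale, and Shalev-Shwartz (2012) and Herbster, Pasteris, and Pontil (2016) predict the entries of structured matrices. We use ideas from both lines, after replacing the user's pages by compressible ones.
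- *Choice of feedback.* Angluin and Dohrn (2017) and Braverman et al. (2026) study restricted choices of counterexamples, and Dasgupta and Luby (2017) study partial corrections. Those results are information-theoretic, whereas our separation arises only for efficient learners.

Section 2 fixes the model. Section 3 shows that learning an NSTT reduces to annotating a few pages with few distinct subtrees. Section 4 annotates such pages and derives the upper bounds. Section 5 proves the lower bound, and also treats a user who clicks on a random error. A matrix prediction lemma is proved in the appendix (Section A).

## 2. NSTTs and their teachers

### 2.1. Trees and queries

We use the Curried encoding of unranked trees, as do Carme et al. (2007). A *tree* over a finite alphabet $\Sigma$ is a term $t::=a\mid t@t$ with $a\in\Sigma$. For instance, the film list $\mathtt{L(F(A,H),F(A,W))}$ becomes $\mathtt{(L@((F@A)@H))@((F@A)@W)}$.

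The nodes of the unranked tree, in reading order, are the leaves of its encoding from left to right. We call these leaves *nodes* and number them $1,\dots,|t|$. Arbitrary vertices of the encoding are called *positions*. Subtrees always refer to the encoding, and $\operatorname{dag}(t)$ is the number of distinct subtrees of $t$. A *context* $c$ is a tree with one leaf replaced by a hole $\Box$, and $c[s]$ fills the hole with $s$.

An *annotation* $\beta$ of $t$ gives every node a label 0 or 1. We identify it with the set of nodes labeled 1, and write $t\times\beta$ for the resulting tree over $\Sigma\times\{0,1\}$. A *deterministic NSTT* is a bottom-up deterministic automaton $A$ on annotated trees, with possibly partial transitions, that is *functional*: it accepts at most one annotation of each tree. It defines the query $q_A$ that maps $t$ to this annotation, or to $\emptyset$ if there is none.

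### 2.2. Active learning model

The target $q$ is defined by a deterministic NSTT with $n\ge1$ states. The learner has the two queries of Carme et al. (2007).

- A *correct labeling query* (CLQ) submits $t\times\beta$. The answer is yes if $\beta=q(t)$, and otherwise a node on which they differ.
- A *query equivalence query* (QEQ) submits a hypothesis $A$. The answer is yes if $q_A=q$, and otherwise a tree $t$ with $q_A(t)\ne q(t)$.

The learner *succeeds* when a QEQ is answered yes. We count all CLQs, including those answered yes.

*Definition 1.* A teacher has *window $W$* if every node $v$ she returns satisfies $v<v^*+W$, where $v^*$ is the first wrong node of the submitted annotation.

Let $m$ be the size of the largest tree returned so far by a QEQ, taken to be at least 2. As in Angluin (1987), bounds must hold at every moment of a run. Polynomial time refers to $n$, $|\Sigma|$ and $m$, with all trees written out in full.

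Put $N=2n$ and $L=\{t\times q(t)\mid q(t)\neq\emptyset\}$. Let $f(t)\in\mathbb F_2$ be 1 if $q(t)\ne\emptyset$ and 0 otherwise. One CLQ suffices to decide membership in $L$. One CLQ with the empty annotation evaluates $f$.

**Lemma 1.** *The language $L$ is recognized by a deterministic automaton $A^*$ with at most $N$ states such that, for every tree $s$ and state $p$, at most one annotation of $s$ evaluates to $p$. The matrix $(f(c[s]))_{s,c}$ has rank at most $N$ over $\mathbb F_2$.*

**Proof:** Add to the target a bit recording whether a 1 has been read, require this bit at acceptance, and delete the states that occur in no successful run. Two annotations of $s$ evaluating to the same state could be completed to two accepted annotations of one tree, contradicting functionality.

Let $\alpha_p(s)$ count the annotations of $s$ evaluating to $p$, and let $\alpha'_p(c)$ count those of $c$ leading from $p$ to a final state. Then $f(c[s])=\sum_p\alpha_p(s)\alpha'_p(c)$. □

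## 3. Learning from compressible pages

A hypothesis that accepts a wrong annotation supplies its own annotated counterexample. The difficult case is a page on which it accepts nothing. We deal with this case by learning $f$ alongside $L$, as a multiplicity automaton in the manner of Bergadano and Varricchio (1996) and Habrard and Oncina (2006). Comparing the two hypotheses will produce pages with few distinct subtrees.

### 3.1. Sieving by size

The following procedure keeps all trees small. Its input is a bound $M\ge1$ and a map $\rho$ from trees to an $\mathbb F_2$-vector space. It builds a set $B$ of trees, initially empty. We identify subsets of $B$ with formal sums over $\mathbb F_2$.

The *candidates* are the letters and the trees $b@b'$ of size at most $M$ with $b,b'\in B$. They are processed by increasing size, with a fixed rule for ties. For a candidate $x$, we look for a subset $\lambda(x)$ of the current $B$ such that
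$$\rho(x)=\sum_{b\in\lambda(x)}\rho(b).$$
In *linear mode* any subset is allowed. In *deterministic mode* it must have at most one element. If there is none, we add $x$ to $B$ and set $\lambda(x)=\{x\}$. This creates only candidates larger than $x$.

At the end, put $\lambda(b@b')=0$ if $|b@b'|>M$, and define for all trees
$$\mu(a)=\lambda(a),\qquad \mu(s@s')=\sum_{b\in\mu(s)}\ \sum_{b'\in\mu(s')}\lambda(b@b').$$

**Lemma 2.**

1. *$B$ is closed under subtrees. The vectors $\rho(b)$ are independent in linear mode, and distinct and nonzero in deterministic mode.*
2. *$\mu(x)=\lambda(x)$ for every candidate $x$. In particular $\mu(b)=\{b\}$ for $b\in B$.*
3. *If $b\in\mu(u)$ then $|b|\le|u|$. For every context $d$, $\mu(d[u])=\sum_{b\in\mu(u)}\mu(d[b])$.*
4. *If $\rho(s@s')$ is a bilinear function of $\rho(s)$ and $\rho(s')$, then $\rho(s)=\sum_{b\in\mu(s)}\rho(b)$ whenever $|s|\le M$.*

**Proof:** Item 1 holds by construction. Item 2 and the size bound in item 3 follow by induction on size, since $\lambda(x)$ contains no tree larger than $x$. The identity in item 3 holds for $d=\Box$ by item 2, and extends by induction on $d$ because the recursion for $\mu$ is bilinear.

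For item 4, letters are candidates. If $s=s_1@s_2$, induction expands $\rho(s)$ into the sum of $\rho(b_1@b_2)$ over $b_i\in\mu(s_i)$. Each $b_1@b_2$ has size at most $M$, so it is a candidate and the equation defining $\lambda$ applies. □

### 3.2. Tables and their refinement

A *table* for an $\mathbb F_2$-valued function $\varphi$ on trees has a set $C$ of contexts, initially $\{\Box\}$. We sieve with the *rows* $\rho(s)=(\varphi(c[s]))_{c\in C}$. The *hypothesis* of the table is the function $s\mapsto\sum_{b\in\mu(s)}\varphi(b)$. We use two tables.

- The *$f$-table* has $\varphi=f$ and uses linear mode. We call its hypothesis $H$.
- The *$L$-table* has the indicator of $L$ as $\varphi$ and uses deterministic mode. Its hypothesis is computed by a deterministic automaton $A$ with states $B$, transitions $\lambda$, and final states $B\cap L$. A transition with value 0 is undefined.

In both tables $|B|\le N$. For the first this is the rank bound. In the second, the row of a tree depends only on its state in $A^*$, and is zero if it has none.

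Binary search in the style of Rivest and Schapire works for both tables.

**Lemma 3.** *Given a tree of size at most $M$ on which the hypothesis of a table is wrong, one can find a candidate $x$ and a context $c$ with $|c[x]|\le M$ and*
$$\varphi(c[x])\ne\sum_{b\in\lambda(x)}\varphi(c[b]),\tag{1}$$
*in polynomial time and with $O(N\log 2M)$ CLQs. Call the addition of $c$ to $C$ a refinement. Each table can be refined at most $N$ times, even if $M$ changes in between.*

**Proof:** Define $\operatorname{err}(c,s)=\varphi(c[s])+\sum_{b\in\mu(s)}\varphi(c[b])$. We maintain a pair with $\operatorname{err}(c,s)=1$ and $|c[s]|\le M$, starting from $c=\Box$ and the given tree. Let $\omega(s)$ count the positions of $s$ whose subtree is outside $B$. By Lemma 2, $\omega(s)\geq1$. If $\omega(s)=1$, then $s$ is a candidate and (1) holds.

Suppose $\omega=\omega(s)\ge2$. Write $s=d[u]$, where $u$ is a minimal subtree with $\omega(u)\ge\omega/3$. Then
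$$\omega(u)\le2\lceil\omega/3\rceil-1\le5\omega/6.$$
All ancestors of $u$ are counted in $\omega(s)$, so $\omega(d[b])\le2\omega/3$ for every $b\in B$. By Lemma 2(3),
$$\operatorname{err}(c,d[u])=\operatorname{err}(c[d],u)+\sum_{b\in\mu(u)}\operatorname{err}(c,d[b]).$$
Some term on the right equals 1. We find it with $O(N)$ evaluations of $\varphi$, on $c[s]$ and on the trees $c[b]$ and $c[d[b]]$, and continue with its pair. The size condition persists since $|b|\le|u|$. There are $O(\log2M)$ steps.

In the $f$-table, (1) says that column $c$ violates a linear relation obeyed by all earlier columns. Each refinement thus increases the dimension of their span, which is at most $N$. In the $L$-table, equality of rows partitions the states of $A^*$ together with a sink whose row is zero. By (1), each refinement splits a class of this partition of at most $N+1$ elements. □

### 3.3. The algorithm

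The learner is given in Fig. 1. It calls a procedure ANNOTATE$(s)$ that returns $q(s)$. We write $\operatorname{acc}(s)$ for the parity of the number of annotations of $s$ accepted by $A$. We let $\hat A=A$ if $A$ is functional. Otherwise $\hat A$ is the restriction of $A$ to trees of size at most $M$, obtained by adding a counter.

```
M ← 1; no tree t is stored
Loop
  sieve both tables, obtaining H and A
  1. If A accepts two annotations of a tree of size ≤ M:
        refine the L-table with one that is not in L
  2. Else if H(s) ≠ acc(s) for some s of size ≤ M:
        choose such an s with dag(s) ≤ 2N
        a. If f(s) ≠ H(s): refine the f-table with s
        b. Else if f(s) = 0: refine the L-table with the s×β accepted by A
        c. Else: refine the L-table with s×ANNOTATE(s)
  3. Else:
        If no t is stored, or a CLQ shows that Â is correct on t:
           ask QEQ(Â); on yes, output Â; otherwise store the answer as t
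        a. If |t| > M: M ← 2|t|
        b. Else if A accepts some t×β: refine the L-table with t×β
        c. Else: refine the f-table with t
```

**Fig. 1** Learning from compressible pages

**Proposition 1.** *For every teacher, the algorithm succeeds after $O(n^2)$ QEQs, all on deterministic NSTTs. It calls* ANNOTATE *at most $N$ times, on trees $s$ with $q(s)\neq\emptyset$, $|s|\le2m$ and $\operatorname{dag}(s)\le2N$. Outside these calls it takes polynomial time and asks*
$$O(n^4+|\Sigma|n^2+n^2\log m)$$
*CLQs, on trees of size at most $4m$.*

**Proof:** *The tests.* For test 1, run two copies of $A$ on the same tree, with a bit recording whether their annotations differ. This automaton has at most $2N^2$ states. The least size of an accepted tree is computable in polynomial time (Knuth, 1977), and is at most $2^{2N^2}$ if there is one. This also decides whether $A$ is functional. If test 1 fails, then $\hat A$ is an NSTT, and for $|s|\le M$ we have $\operatorname{acc}(s)=1$ exactly when $A$ accepts an annotation of $s$.

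For test 2, let $\nu(s)$ consist of the vector $\mu(s)$ of the $f$-table and, for each state of $A$, the parity of the number of annotations of $s$ evaluating to it. This vector has dimension at most $2N$, and $\nu(s@s')$ is bilinear in $\nu(s)$ and $\nu(s')$. Sieve $\nu$ in linear mode, which needs no queries, and call the result $B'$. The function $H+\operatorname{acc}$ is linear in $\nu$. By Lemma 2(4), if it is nonzero on some tree of size at most $M$, it is nonzero on some $s\in B'$. Since $B'$ is closed under subtrees, $\operatorname{dag}(s)\le2N$.

*The refinements are valid.* In cases 1 and 2b, $A$ accepts a tree outside $L$. Case 2a is immediate. In case 2c we have $f(s)=1$ and $\operatorname{acc}(s)=0$, so $A$ rejects $s\times q(s)\in L$. In case 3b we have $\beta=q_{\hat A}(t)\ne q(t)$. In case 3c we have $q(t)\ne q_{\hat A}(t)=\emptyset$, so $f(t)=1$, whereas $H(t)=\operatorname{acc}(t)=0$.

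*Termination.* At most $2N$ iterations refine a table, and at most $N$ of them call ANNOTATE. Every other nonfinal iteration at least doubles $M$.

Suppose case 3a is reached with $M\ge2^{2N^2}$. Then $A$ is functional, since test 1 failed. Trees in $B$ have at most $N$ distinct subtrees and hence size at most $2^{N-1}$, so the bound $M$ excludes no candidate. Raising $M$ therefore leaves $\hat A=A$ unchanged and wrong on $t$, and the next iteration refines a table. Hence there are $O(N^2)$ iterations.

*Cost.* We always have $M\le2m$, and every queried tree has size at most $2M$. We remember all answers. For fixed $C$, the sieve with a larger $M$ extends the sieve with a smaller one. Each table has at most $N+1$ versions of $C$, each with at most $N+1$ contexts and $2|\Sigma|+N^2$ candidates. The refinements cost $O(N^2\log m)$ further CLQs. □

## 4. Annotating a compressible page

Throughout this section, $s$ is a tree with $q(s)\ne\emptyset$ and $g=\operatorname{dag}(s)$. By Lemma 1, each subtree of $s$ occurs in $s\times q(s)$ with at most $N$ different annotations.

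### 4.1. Corrections in reading order

We predict the label of a node $v$ from the labels of the earlier nodes by copying, much as compressed sequences are predicted (Kosoy, 2026).

Let $u$ be a position above or equal to $v$. A *model* for $u$ is a position entirely to the left of $u$ that carries the same unannotated subtree, and whose labels match those of $u$ at all nodes of $u$ before $v$. The predictor takes the highest $u$ that has a model, and copies the label corresponding to $v$ from the leftmost model. If no $u$ has a model, it predicts 0. Call $v$ a *mistake node* if this prediction is wrong when the earlier labels are the true ones.

**Lemma 4.** *There are at most $3gN^2$ mistake nodes.*

**Proof:** Call a position *fresh* if it is the leftmost occurrence of its annotated subtree in $s\times q(s)$. There are at most $gN$ fresh positions, and every other position always has a model. A mistake made without a model thus occurs at a fresh leaf.

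Suppose the predictor copies at $u$. The root has no model, so $u$ has a parent. This parent has no model and is therefore fresh, which leaves at most $2gN$ possibilities for $u$. After a mistake, no position with the copied annotation is ever again a model for $u$. Each $u$ thus accounts for at most $N$ mistakes, and the total is at most $gN+2gN^2$. □

The *completion* of a labeling of nodes $1,\dots,e$ is obtained by running the predictor on the remaining nodes, feeding it its own predictions. If the given labels are correct, then the first wrong node of the completion is a mistake node.

For window 1, ANNOTATE repeatedly submits the completion of the known prefix. An answer $v$ reveals the true labels up to and including $v$. This takes at most $3gN^2+1$ CLQs.

### 4.2. Arbitrary corrections

An arbitrary correction says nothing about the earlier nodes. We therefore fold the page into a matrix with few distinct rows. The next lemma is essentially the mistake bound of Herbster et al. (2016) for binary matrices. Section A proves the form we need.

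**Lemma 5.** *Let $U$ be an unknown binary matrix with $D$ rows and columns in total, and with at most $N$ distinct rows. There is a deterministic algorithm that repeatedly proposes a matrix and is told a wrong entry, and that receives $O(ND\log D)$ corrections. It runs in time polynomial in $D$ and need not know $N$.*

**Lemma 6.** *Let $I$ be an interval of $h$ nodes of $s$. There is a polynomial time algorithm that repeatedly proposes labels for $I$ and is told a wrong node in $I$, and that receives $O(gN\sqrt h\log(2gh))$ corrections.*

**Proof:** Call a position *large* if its subtree has more than $\sqrt h$ nodes. The maximal positions that are not large are the *pieces*. They partition the nodes.

Large positions with the same subtree are disjoint, so at most $\sqrt h+2$ of them meet $I$. A piece meeting $I$ is the root or a child of a large position meeting $I$. Hence $O(g\sqrt h)$ pieces meet $I$. They index the rows of a matrix $U$.

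The columns are the pairs $(s',v)$, where $s'$ is a subtree of size at most $\sqrt h$ and $v$ is a node of $s'$. There are at most $g\sqrt h$ columns. Let $p(u)$ be the state of $A^*$ at the piece $u$ in $s\times q(s)$. The entry in row $u$ and column $(s',v)$ is the label of $v$ in the unique annotation of $s'$ evaluating to $p(u)$, or 0 if there is none.

A row depends only on $p(u)$, so there are at most $N$ distinct rows. The true label of each node of $I$ is an entry of $U$ at a known place. Apply Lemma 5. □

Taking all nodes as $I$ implements ANNOTATE for every teacher.

### 4.3. Corrections within a window

**Lemma 7.** *For a teacher with known window $W$,* ANNOTATE *can be implemented in polynomial time with $O(g^2N^3\sqrt W\log(2gW))$ CLQs.*

**Proof:** We work in phases, and stop as soon as a CLQ is answered yes. At the start of a phase, the true labels of nodes $1,\dots,e$ are known. Initially $e=0$.

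Submit the completion $\beta$, and let $v$ be the answer. Then there is a mistake node in $(e,v]$, and $\beta$ is correct on all nodes up to $v-W$. Let $I$ consist of the nodes $v'$ with $|v'-v|<W$. Run the algorithm of Lemma 6 on $I$, extending each proposal by $\beta$ outside $I$ and submitting it.

An answer in $I$ is passed to that algorithm. An answer before $I$ is impossible. An answer $v'\ge v+W$ shows that the first wrong node is greater than $v'-W\geq v$. In that case we know the labels up to $v$, and start a new phase with $e=v$.

Each completed phase passes a mistake node. By Lemma 4 there are at most $3gN^2+1$ phases, each costing $O(gN\sqrt W\log(2gW))$ CLQs. □

**Theorem 1.** *Queries defined by deterministic NSTTs with $n$ states are learnable in deterministic polynomial time, without knowledge of $n$. The learner asks $O(n^2)$ QEQs, all on deterministic NSTTs, and*
$$O(n^4+|\Sigma|n^2+n^2\log m+X)$$
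*CLQs, all on trees of size at most $4m$, where*

1. *$X=0$ if the teacher reports the first wrong node in reading order;*
2. *$X=n^6\sqrt W\log(2nW)$ if she has a known window $W$;*
3. *$X=n^3\sqrt m\log m$ for an arbitrary teacher.*

**Proof:** By Proposition 1 there are at most $N$ calls to ANNOTATE, each with $g\le2N$ and $g\le2|s|\le4m$. Implement them by Section 4.1, Lemma 7 and Lemma 6, respectively. □

Without a time limit, the choice of the error hardly matters.

**Proposition 2.** *There is a polynomial space learner that asks $\operatorname{poly}(n,|\Sigma|)+O(n^2\log m)$ queries for every teacher.*

**Proof:** Implement ANNOTATE by halving (Littlestone, 1988). For $j=1,2,4,\dots$, submit the nodewise majority of all deterministic NSTTs with $j$ states that agree with the corrections so far, and double $j$ when none remains. There are at most $2^j(j+1)^{2|\Sigma|+j^2}$ such automata, and they can be enumerated in polynomial space. Each correction removes at least half of them. Once $j\ge n$, the target is never removed. □

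An unconditional version of the lower bound below would therefore separate P from PSPACE.

## 5. The square root is necessary

In this section $|\Sigma|=1$, and learners have additional freedom. They may be randomized, know $n$ and $W$, and use any hypotheses that can be evaluated in polynomial time. Their QEQs are limited only by their running time. They must succeed within their bounds with probability at least $2/3$.

### 5.1. The assumption

Fix $k$ and a noise rate $\eta$. An *example* is a pair $(v,y)$, where $v=(i_1,\dots,i_k)$ is a uniformly random tuple of distinct elements of $\{1,\dots,\ell\}$. In the *planted* case,
$$y=x_{i_1}+\dots+x_{i_k}+e,$$
where the uniform secret $x\in\mathbb F_2^\ell$ is shared by all examples, and each noise bit $e$ is independently 1 with probability $\eta$. In the *null* case, the bits $y$ are independent and uniform.

*Assumption 1 (noisy XOR).* For all constants $\eta,\gamma\in(0,1/2)$ there are infinitely many $k$ such that no randomized polynomial time algorithm, given $\lceil\ell^{(1/2-\gamma)k}\rceil$ examples, tells the two cases apart with error probability tending to 0 as $\ell\to\infty$.

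This is a weak form of the usual conjecture that about $\ell^{k/2}$ examples are needed (Alekhnovich, 2003; see Bresler & Harbuzova, 2026). Kothari et al. (2017) give sum-of-squares evidence for that threshold. The assumption concerns random tuples, unlike the conjectures on arbitrary expanders refuted by Błasiok et al. (2026).

Random constraint problems have been used to bound the sample complexity of efficient learners by Daniely, Linial, and Shalev-Shwartz (2013), and for noisy tensor completion by Barak and Moitra (2016). Here the teacher must be exactly right, the learner chooses its queries, and a small NSTT cannot store the noise. We remove the noise by taking a majority over several secrets. Daniely (2016) likewise groups noisy equations to suppress noise.

### 5.2. From learners to tests

Fix a tree $t$ of size $m$ and a number $n$. Consider a learner whose bounds for these parameters, and for window $W=m$, are $P$ steps and $Q$ CLQs. Given a list $Z=(v_j,y_j)_{j\le J}$ of nodes of $t$ with labels, TEST$(Z)$ simulates the learner as follows.

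- If a submitted annotation of $t$, or the annotation of $t$ by a submitted hypothesis, agrees with all of $Z$, accept.
- Otherwise answer a QEQ by $t$, and answer a CLQ on $t$ by the first $v_j$ in the list whose submitted label differs from $y_j$.
- Answer a CLQ on any other tree by its first selected node, or by yes if there is none.

The test rejects if the learner halts or would exceed either bound.

**Lemma 8.** *If $Z$ agrees with an annotation $\beta$ such that $\operatorname{dag}(t\times\beta)\le n$, then* TEST *accepts with probability at least $2/3$. If the nodes $v_j$ are fixed and the labels are independent and uniform, it accepts with probability at most $P(J+1)^Q2^{-J}$.*

**Proof:** The language $\{t\times\beta\}$ is functional, and it is recognized by a deterministic automaton with one state per distinct subtree. It defines the query that selects $\beta$ in $t$ and nothing elsewhere. Until TEST accepts, its answers are those of a legitimate teacher for this query with window $m$, and no QEQ has returned a tree other than $t$. A successful run ends with a hypothesis that agrees with $Z$. This proves the first claim.

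For the second, fix the learner's coins. Its behavior before acceptance is determined by the sequence of indices $j$ returned to it. There are at most $(J+1)^Q$ sequences of length at most $Q$, each leading to at most $P$ submissions. All tested annotations thus lie in a set of size at most $P(J+1)^Q$ that does not depend on the labels. Each agrees with $Z$ with probability at most $2^{-J}$. □

### 5.3. The lower bound

**Theorem 2.** *Under Assumption 1, there are no constants $K$ and $\varepsilon>0$ for which a polynomial time learner succeeds*

- *with at most $Kn^Km^{1/2-\varepsilon}$ CLQs for every teacher, or*
- *with at most $K(n\log m)^KW^{1/2-\varepsilon}$ CLQs for every $W$ and every teacher with window $W$.*

**Proof:** Suppose there is such a learner, with $K\ge1$ and $\varepsilon<1/2$. We take $W=m$, so in both cases we may use $Q=\lceil K(n\log m)^Km^{1/2-\varepsilon}\rceil$. Put
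$$\gamma=\frac{\varepsilon}{2K+5},\qquad \eta=4^{-1-1/\gamma},$$
and choose $k\ge1/\gamma$ as in Assumption 1. Let $\Lambda=\ell^k$, and let $r$ be the least odd integer with $2^r\ge\Lambda^\gamma$. Then $2^r\le4\Lambda^\gamma$.

*The page and the targets.* Let $t$ be the complete unranked $\ell$-ary tree of depth $k$. Its size is $m\le2\Lambda$. We identify its bottom nodes with their addresses $(i_1,\dots,i_k)$. Given vectors $z_1,\dots,z_\ell\in\mathbb F_2^r$, let $\beta_z$ select exactly those bottom nodes for which most bits of $z_{i_1}+\dots+z_{i_k}$ are 1.

A subtree of the encoding consists of a node together with the subtrees of its first few children. In $t\times\beta_z$ it is determined by the depth of that node, the number of these children, and the sum of the $z_i$ along the node's address. Hence
$$\operatorname{dag}(t\times\beta_z)\le n:=(k+1)(\ell+1)2^r=O(\Lambda^{2\gamma}).$$
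It follows that $Q=O(\Lambda^{1/2-5\gamma}\log^K\Lambda)$, while $P$ is polynomial in $\ell$. Put $J=\lceil\Lambda^{1/2-4\gamma}\rceil$ and $R=2^rJ$. Then $P(J+1)^Q2^{-J}=o(1)$.

*A test for vector labels.* For $0\le i\le r$, let $\mathcal D_i$ be the following distribution on lists of $R$ random tuples with labels in $\mathbb F_2^r$. The first $i$ coordinates of the labels are planted, with independent secrets and noise. The other coordinates are uniform.

Given such a list, keep the entries labeled $0^r$ or $1^r$, and replace each of these labels by its common bit. If fewer than $J$ entries are kept, accept. Otherwise run TEST on the first $J$. Let $a_i$ be the probability of acceptance under $\mathcal D_i$.

Under $\mathcal D_0$, the number of kept entries is binomial with mean $2J$. Conditioned on the tuples and on which entries are kept, their labels are independent and uniform. Lemma 8 gives $a_0=o(1)$.

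Under $\mathcal D_r$, the $r$ secrets form vectors $z_1,\dots,z_\ell\in\mathbb F_2^r$, and each label is $z_{i_1}+\dots+z_{i_k}$ plus a noise vector. A noise vector has weight above $r/2$ with probability at most
$$2^r\eta^{r/2}=2^{-r/\gamma}\le1/\Lambda.$$
Since $R=o(\Lambda)$, with probability $1-o(1)$ all noise vectors have weight below $r/2$. Then the common bit of each kept label is the majority bit of the noiseless sum, so all kept entries agree with $\beta_z$. Lemma 8 gives $a_r\ge2/3-o(1)$.

*A test for single bits.* Split $r^3R$ examples into $r^3$ batches of size $R$. For large $\ell$ this uses fewer than $\Lambda^{1/2-\gamma}$ examples. For each batch, do the following with fresh randomness:

1. Draw $x'\in\mathbb F_2^\ell$ and add $x'_{i_1}+\dots+x'_{i_k}$ to each label. This makes the batches independent.
2. Draw $i\in\{1,\dots,r\}$ and use these labels as coordinate $i$. Generate the earlier coordinates as planted ones and the later coordinates uniformly.
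3. Run the test for vector labels.

The resulting list has distribution $\mathcal D_i$ in the planted case and $\mathcal D_{i-1}$ in the null case. For large $\ell$, a planted batch is therefore accepted more often than a null batch, by a margin of
$$\frac{a_r-a_0}{r}\ge\frac1{2r}.$$
Repeat the experiment on $r^3$ self-generated null batches. Declare the input planted if its acceptance frequency exceeds theirs by more than $1/(4r)$. The difference of the frequencies has variance at most $1/(2r^3)$, so by Chebyshev's inequality the error probability is at most $8/r=o(1)$. This contradicts Assumption 1. □

The teacher in this proof does report the first wrong node of $t$ in a fixed order, namely one that begins with $v_1,\dots,v_J$. Lemma 8 remains true if the learner is told this order. So it is not enough that the teacher be predictable. Reading order helps because it finishes one occurrence of a subtree before entering the next.

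### 5.4. Random corrections

A user who clicks on a random error is not as helpful as one who reads in order either. We show this under a different assumption, on the generator of Goldreich (2000). It follows from the one that Daniely and Vardi (2021) use for the hardness of learning automata.

*Assumption 2.* For every integer $c$ there are $k$ and a predicate $\Pi:\{0,1\}^k\to\{0,1\}$ such that no randomized polynomial time algorithm distinguishes $\ell^c$ examples labeled by $\Pi(x_{i_1},\dots,x_{i_k})$ from null examples with advantage at least $1/2$ for all large $\ell$.

**Proposition 3.** *Under Assumption 2, no polynomial time learner succeeds with $\operatorname{poly}(n)\,m^{o(1)}$ CLQs for all teachers who return a uniformly random wrong node.*

**Proof:** Let $K$ be the degree of the polynomial, and take $k$ and $\Pi$ for $c=K+3$. Choose $k$ disjoint blocks of $\lfloor\ell/k\rfloor$ indices. Let $t$ be the complete tree of depth $k$ whose branches at level $j$ are indexed by block $j$. The target selects the bottom nodes of $t$ with $\Pi(x_{i_1},\dots,x_{i_k})=1$, and nothing in other trees. Counting subtrees as before, it has $O(\ell)$ states. The learner thus asks at most $Q=\ell^{K+1}$ CLQs for large $\ell$.

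An example has its $j$th index in block $j$ for all $j$ with probability $\Omega(1)$, and it is then a uniform bottom node. Mixing in the other nodes in the right proportion, with label 0, gives independent uniform labeled nodes of $t$. With probability $1-o(1)$ there are enough examples to form lists $Z_0,\dots,Z_Q$ of $\ell$ such nodes each.

Answer the $j$th CLQ on $t$ by its first disagreement with $Z_j$, and accept if there is none. On a QEQ, accept if the hypothesis agrees with $Z_0$, and otherwise answer $t$. Answer CLQs on other trees by a random selected node, or by yes if there is none. Reject if the learner halts or would exceed its bounds.

With labels given by $\Pi$, the run coincides until acceptance with that of a teacher who draws fresh uniform nodes until she finds a wrong one. So we accept with probability at least $2/3-o(1)$.

With null labels, a fixed annotation agrees with a list with probability at most $(3/4)^\ell$, since at least half of the nodes are bottom nodes. Consider the run in which acceptance at QEQs is ignored. There each tested annotation is independent of the list used to test it. A union bound over the polynomially many submissions gives acceptance probability $o(1)$, a contradiction. □

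## 6. Conclusion

For polynomial time learners of NSTTs, and up to factors polynomial in the target, we have shown that:

- corrections in reading order make the number of interactions logarithmic in the page size;
- freedom to choose among $W$ consecutive nodes costs about $\sqrt W$ interactions;
- under the noisy XOR conjecture, the exponent $1/2$ cannot be lowered.

This gives a reason to design interfaces that lead the user through a page in reading order. The results are worst-case statements about the formal model, and we have run no experiments. As the model permits, our learner shows pages of its own making, and a CLQ counts once however long the page takes to inspect.

We have not optimized the polynomials in $n$. It remains open whether the exponent for random corrections is also $1/2$.

## A. Predicting a matrix with few distinct rows

We prove Lemma 5 with the matrix exponential potential of Tsuda, Rätsch, and Warmuth (2005). We use the Golden–Thompson inequality: $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for real symmetric matrices $Y$ and $Z$.

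**Proof of Lemma 5:** Write the entries of $U$ as $\pm1$. Corrected entries are remembered, so there are at most $D^2/4$ corrections. Suppose first that an integer $\kappa\geq1$ with $\kappa^2\ge N$ is known, and put $\theta=1/(2\kappa)$.

Index the coordinates of $\mathbb R^D$ by the rows and columns of $U$. For a row $i$, a column $j$ and a sign $\sigma$, put
$$E=e_ie_j^\top+e_je_i^\top,\qquad F=e_ie_i^\top+e_je_j^\top,\qquad Z_{ij}^\sigma=\sigma\theta E-\theta^2F.$$
The algorithm maintains a symmetric matrix $Y$, initially 0. Since $E^2=F$ and $EF=FE=E$,
$$\tfrac12\big(e^{Z^+_{ij}}+e^{Z^-_{ij}}\big)=\mathrm{Id}-F+e^{-\theta^2}\cosh(\theta)F\preceq \mathrm{Id}.$$
By Golden–Thompson, at least one sign satisfies $\operatorname{tr}e^{Y+Z^\sigma_{ij}}\le\operatorname{tr}e^Y$.

For each uncorrected entry, compute both traces to within $1/2$. Let $\sigma$ give the smaller computed value, and predict $-\sigma$. If the entry is corrected, then $U_{ij}=\sigma$, and we add $Z_{ij}^\sigma$ to $Y$. Each correction raises $\operatorname{tr}e^Y$ by at most 1. Hence $\operatorname{tr}e^Y\le D+D^2/4\le D^2$, and the largest eigenvalue of $Y$ is at most $2\ln D$.

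Let $U^{(1)},\dots,U^{(N')}$ be the distinct rows, and let row $i$ equal $U^{(\tau(i))}$. In $\mathbb R^{N'}$, assign to row $i$ the vector $\sqrt\kappa\,e_{\tau(i)}$, and to column $j$ the vector $\kappa^{-1/2}(U^{(\tau)}_j)_\tau$. Their Gram matrix $G$ is positive semidefinite, has $G_{ij}=U_{ij}$ for every row $i$ and column $j$, and has diagonal entries at most $\kappa$. Each correction therefore raises $\operatorname{tr}(YG)$ by at least $2\theta-2\theta^2\kappa=1/(2\kappa)$. After $T$ corrections,
$$\frac{T}{2\kappa}\le\operatorname{tr}(YG)\le2\ln D\cdot\operatorname{tr}G\le2\kappa D\ln D,$$
so $T\le4\kappa^2D\ln D$.

If $N$ is unknown, try $\kappa=1,2,4,\dots$, moving on and resetting $Y$ whenever this bound is exceeded. The total is $O(ND\log D)$ corrections. All matrices have rational entries of $O(\log D)$ bits and norm at most $D^2$. Truncated Taylor series therefore give the required approximations in polynomial time. □
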